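# Where the golden chain breaks

Claude

*Autonomous unpublished manuscript*

> And found no end, in wandering mazes lost.
> J. Milton, *Paradise Lost.*

Bickel and Ritov (2004) prove that suitably stopped boosting is consistent by comparing two runs of the algorithm. One uses the distribution $P$ of $(X,Y)$, $Y=\pm1$, and produces the "golden chain" $F_1,F_2,\dots$. The other uses the empirical distribution $P_n$ of $n$ i.i.d. observations and produces $\hat F_1,\hat F_2,\dots$. By induction $\hat F_m$ approaches $F_m$ for every fixed $m$, and hence for $m=m_n$ growing slowly enough. As they point out, this gives no rate, because $m_n$ is unknown. We ask how large $m_n$ can be.

Let $\mathcal H$ be a class of $\pm1$-valued classifiers, closed under negation, and fix a shrinkage factor $\nu\in(0,1]$. Define the edge of $h$ at $F$, and a function $\psi$, by

$$e_P(F,h)=P[(Y-F)h],\qquad \psi(e)=e\qquad(L_2\text{ boosting}),$$

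$$e_P(F,h)=P[Yhe^{-YF}]/Pe^{-YF},\qquad \psi(e)=\operatorname{artanh}e\qquad(\text{AdaBoost}).$$

Starting from $F_0=0$, let $h_j$ maximize $e_P(F_{j-1},\cdot)$, let $e_j$ be the maximum, and put $\lambda_j=\nu\psi(e_j)$ and $F_j=F_{j-1}+\lambda_jh_j$. For $\nu=1$ this is greedy minimization of the square or the exponential loss. Hats denote the same quantities computed from $P_n$, with ties broken arbitrarily. We use the metric $\rho(F,F')=P\min(1,|F-F'|)$ of convergence in probability. For classifiers, $\rho(h,h')=P(h\ne h')$.

There are three questions:

(i) How accurately can the $m$th link be estimated?

(ii) How many links can be followed with $n$ observations?

(iii) Is the chain lost only at isolated, least favorable distributions?

We treat (i) and (ii), for both algorithms, under conditions B1–B3 below. In essence, $\mathcal H$ is a VC class, the edge falls off at least like the power $a+1$ of the distance from its maximizer, and errors in different links overlap no more than independent events do, up to constants.

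If $a>1$, the minimax rate for the $m$th link is, up to a logarithmic factor,

$$n^{-1/\{(2a+1)a^{m-1}\}}.$$

Thus every step divides the exponent by $a$. In the regular case $a=1$ the rate stays $n^{-1/3}$, but the constant grows exponentially in $m$. Provided the steps and the gaps between competing maxima are at worst exponentially small in $m$, the number of links that can be followed in the worst case is

$$(1+o(1))\log_a\log n\quad\text{if }a>1,\qquad\qquad\text{of exact order }\log n\quad\text{if }a=1.$$

Sample boosting attains these bounds. The lower bounds hold for every estimator and every fixed $\nu$, and use decision stumps on at least $m$ covariates.

The answer to (iii) is no. We give a regular one-parameter model in which the chain is chaotic, and any estimator loses it within $O(\log n)$ steps at most parameter values. For AdaBoost with an infinite sequence of covariates, both horizons occur for the sample algorithm itself at distributions that do not depend on $n$.

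Comparison with the population run also underlies Jiang (2004) and Bickel, Ritov and Zakai (2006). Bühlmann (2006) uses a related comparison, with an upper bound on the error that is exponential in $m$. Zhang and Yu (2005) and Bartlett and Traskin (2007) obtain consistency with polynomially many steps by comparing risks instead of paths. Our results show that the original route cannot in general be pushed that far. For a single split, the cube-root rate is well known (Kim and Pollard, 1990; Bühlmann and Yu, 2002; Banerjee and McKeague, 2007). We know of no earlier lower bound that deteriorates along the chain. AdaBoost on a fixed finite training set has been studied as a dynamical system by Rudin, Daubechies and Schapire (2004), Belanich and Ortiz (2012) and Wang (2026), who shows that it need not converge to a cycle. These papers do not consider estimation of the population path.

## 1 Following the chain

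Let $Q_j=P$ for $L_2$ boosting. For AdaBoost let $Q_j$ be the probability measure proportional to $e^{-YF_{j-1}}P$. Fix $a\ge1$, $A\ge1$ and $\zeta\in(0,1]$. We assume the usual measurability conditions and, for all $j\le m$:

**B1:** $\mathcal H$ has VC dimension at most $V$, $\ 0<\lambda_*\le\lambda_j\le1$, $\ \lambda_{j-1}\le A\lambda_j$ if $j\ge2$, and $\lambda_1+\dots+\lambda_m\le B$.

**B2:** For every $h\in\mathcal H$, $\ e_j-e_P(F_{j-1},h)\ge\lambda_j\min\{\rho(h,h_j)^{a+1}/A,\ \zeta\}$.

**B3:** For every $S\subset\{1,\dots,j\}$ and all $h_i'\in\mathcal H$,
$$Q_j(h_i'\ne h_i\text{ for all }i\in S)\le\prod_{i\in S}A\rho(h_i',h_i).$$

B2 is a margin condition in the style of Tsybakov (2004), imposed at each step. It makes the chain unique. For stumps, B3 expresses the fact that thin slabs around different splits are either disjoint or transversal. In this section $C$ denotes constants depending only on $a,A,\nu$. Put $\sigma_j=1+a^{-1}+\dots+a^{1-j}$.

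**Theorem 1.1** *Assume B1–B3 and $n\ge2$. There is $K=K(a,A,\nu)\ge1$ with the following property. Let*

$$\delta=\Big(\frac{e^{4B}mV\log n}{n\lambda_*^2}\Big)^{1/(2a+1)},\qquad b_j=K^{\sigma_j}\delta^{a^{1-j}}.$$

*If $b_m\le\zeta/K$, then with probability at least $1-n^{-2}$, for all $j\le m$,*
$$\rho(\hat h_j,h_j)\le b_j,\qquad\rho(\hat F_j,F_j)\le2\lambda_jb_j .$$

*Proof.* Let $r(F)=Y-F$ or $Ye^{-YF}$, according to the algorithm. Let $F$ range over combinations of at most $m$ members of $\mathcal H$ whose absolute coefficients sum to at most $B+1$. Then $|r(F)|\le3e^B$.

Consider the sets $D=\{\pm r(F)h>u,\ h\ne h'\}$ with $h,h'\in\mathcal H$ and $u\ge0$. They have at most $(N+1)^{CmV}$ traces on $N$ points. Indeed, once the traces of the $m+2$ classifiers are fixed, $D$ is determined by at most four linear threshold functions of $m$ variables.

By the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with probability at least $1-n^{-2}$ all these sets satisfy $|P_nD-PD|\le C(\sqrt{\omega PD}+\omega)$, where $\omega=mV\log n/n$. Integrating over $u$, and taking $h'=-h$ for the second bound, we get

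$$\begin{aligned}\big|(P_n-P)[r(F)(h-h')]\big|&\le Ce^B\big(\sqrt{\omega\rho(h,h')}+\omega\big),\\ \big|(P_n-P)|r(F)|\big|&\le Ce^B(\sqrt\omega+\omega).\end{aligned}\tag{1}$$

We work on this event. Write $D_i=\{\hat h_i\ne h_i\}$ and $d_i=PD_i$. We show by induction that

$$E_j:=\sum_{i\le j}\big(|\hat\lambda_i-\lambda_i|+\lambda_id_i\big)\le\lambda_jb_j,$$

which implies the theorem. Put $b_0=E_0=0$, and note that $\delta\le b_1\le\dots\le b_m\le1$. The induction hypothesis gives $E_{j-1}\le\min(1,A\lambda_jb_{j-1})$.

Let $Z=1$ for $L_2$ boosting and $Z=Pe^{-YF_{j-1}}\ge e^{-B}$ for AdaBoost. Put $r=r(F_{j-1})/Z$ and $\hat r=r(\hat F_{j-1})/Z$. We have $|\hat F_{j-1}-F_{j-1}|\le\sum_{i<j}(|\hat\lambda_i-\lambda_i|+2\lambda_i\mathbf 1_{D_i})$ and $e^{2\lambda_i}\le1+7\lambda_i$. Hence, for both algorithms,

$$|\hat r-r|\le\frac{dQ_j}{dP}\Big\{e^{\sum_{i<j}|\hat\lambda_i-\lambda_i|}\prod_{i<j}(1+7\lambda_i\mathbf 1_{D_i})-1\Big\}.$$

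Expanding the product and applying B3 term by term gives

$$P|\hat r-r|\le e^{7AE_{j-1}}-1\le C\lambda_jb_{j-1},\qquad P\big[|\hat r-r|\mathbf 1_{D_j}\big]\le C\lambda_jb_{j-1}d_j.\tag{2}$$

Now $P_n[\hat r(\hat h_j-h_j)]\ge0$ and $P[rh]=e_P(F_{j-1},h)$. Since $e^{2B}\sqrt\omega=\lambda_*\delta^{a+1/2}$, it follows from B2, (1) and (2) that

$$\min\{d_j^{a+1}/A,\ \zeta\}\le C\big(b_{j-1}d_j+\delta^{a+1/2}d_j^{1/2}+\delta^{2a+1}\big).$$

For large $K$ the right side is less than $\zeta$. Therefore $d_j\le C\max(b_{j-1}^{1/a},\delta)$.

By (1) and (2) again, $\max_hP_n[\hat rh]$ is within $C\lambda_j(b_{j-1}+\delta)$ of $e_j$. For AdaBoost, the normalizer $P_n|\hat r|$ is within the same distance of 1, and $e_j\le\tanh(1/\nu)<1$. Thus $|\hat\lambda_j-\lambda_j|\le C\lambda_j(b_{j-1}+\delta)$ in both cases. Altogether $E_j\le C\lambda_j\max(b_{j-1}^{1/a},\delta)$. Since $b_j=K\max(b_{j-1}^{1/a},\delta)$, the induction closes for large $K$. □

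**Corollary 1.2** *Let $P$, $\mathcal H$ and $m$ depend on $n$. Assume B1–B3 with fixed $a,A,\nu$, with $V\le\sqrt n$, and with $\min(\lambda_*,\zeta)\ge e^{-Rm}$ for a fixed $R$. Then $\max_{j\le m}\{\rho(\hat h_j,h_j)+\rho(\hat F_j,F_j)\}\to0$ almost surely in either of the following cases:*

*(i) $a=1$ and $m\le c\log n$, for a small enough constant $c>0$;*

*(ii) $a>1$ and $m\le(1-\epsilon)\log_a\log n$, for some fixed $\epsilon>0$.*

*Proof.* Take $B=m$. Then $\log(Kb_m/\zeta)\le C'm-c'a^{1-m}\log n$ for large $n$ and suitable constants $c',C'>0$. This tends to $-\infty$. Apply Theorem 1.1 and the Borel–Cantelli lemma. □

## 2 A chain with one degree of freedom

We now build distributions for which this induction is not wasteful. The mechanism is simple. Moving a split changes the mean residual, and the next split moves to compensate. If the signal is nearly flat at the next split, the response is larger than its cause.

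Fix $a\ge1$ and $\nu$, and let $\eta>0$ be sufficiently small, depending only on them. Constants in $O(\cdot)$ depend only on $a$ and $\nu$. The positive constants $c,C$ may also depend on $\eta$. Define a function $\gamma$ and an interval $J$ by

$$\begin{aligned}\gamma(z)&=\operatorname{sgn}(z)|z|^a,& J&=\big[-1+\tfrac1{2a},\,1-\tfrac1{2a}\big]&&\text{if }a>1,\\ \gamma(z)&=\min(z/3,\ 5z+14),& J&=[-4.4,\ 2.1]&&\text{if }a=1.\end{aligned}$$

In both cases $\gamma^{-1}(J)\subset[-7,7]$. Let $g(x)=\nu\eta\gamma(x/\eta)$ for $|x|\le7\eta$. Extend $g$ continuously to $[-1,1]$, linearly on each remaining interval, so that $\int_0^1g=-\int_{-1}^0g=1$. Then $g$ is increasing, $|g|\le3$, and

$$|g(x)-g(x')|\ge c|x-x'|^a.\tag{3}$$

The function $G(t)=\int_t^1g$ is concave, and $1-|t|\le G(t)\le\min\{1,3(1-|t|)\}$.

Let $X\in[-1,1]^p$. The base class consists of the stumps $h_{k,t}(x)=\operatorname{sgn}(x_k-t)$, $|t|\le1$, and their negatives. Put $\beta_j=\beta(1+\eta/j)$. We use one model for each algorithm.

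**Additive model** ($L_2$ boosting; $p<\infty$, $0<\beta\le\eta/p$). $X$ is uniform and $E(Y\mid X)=\mu+\sum_j\beta_jg_j(X_j)$.

**Naive Bayes model** (AdaBoost; $p\le\infty$, $0<\beta\le\eta$). $EY=\mu$, and given $Y=y$ the $X_j$ are independent with densities $(1+y\beta_jg_j)/2$.

In each model we consider two families.

* **The family $\{P_\mu\}$.** All $g_j$ equal $g$, and $\mu$ ranges over the interval $M=-\nu\eta\beta_1J$.
* **The family $\{P^s\}$.** Fix $0<w\le\eta$ and let $0\le s\le w/3$. Take $\mu=0$ and $g_j=g$ for $j\ge2$. Let $g_1=g$ outside $(-w,w)$, and
$$g_1=-g(w)\frac{w-s}{w+s}\ \text{ on }(-w,s),\qquad g_1=g(w)\ \text{ on }[s,w).$$

Write $G_j(t)=\int_t^1g_j$. In the second family $g_1$ has integral zero, changes sign at $s$, and satisfies $|g_1(x)|\ge c|x-s|^a$. Moreover $G_1=G+O(\eta^2)$, and

$$G_1(s)=G(w)+(w-s)g(w)\ge G(w)+\frac{wg(w)}{a+1}=1.$$

Consider the following recursion, started at $\mu_1=\mu$. Let $t_j$ maximize $\beta_jG_j(t)-\mu_jt$, let $e_j$ be the maximum, and put $\lambda_j=\nu\psi(e_j)$, $\tau_j=\tanh\lambda_j$ and

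$$\mu_{j+1}=\mu_j+\ell_jt_j,\qquad \ell_j=\begin{cases}\lambda_j&(L_2\text{ boosting}),\\ \tau_j(1-\mu_j^2)/(1-\tau_je_j)&(\text{AdaBoost}).\end{cases}\tag{4}$$

We first study this recursion, in terms of $v_j=-\mu_j/(\nu\eta\beta_j)$, and then show that it is the golden chain.

**Lemma 2.1** *All $v_j$ lie in $J$. There are maps $T_j:J\to J$, not depending on $\mu,w,s$, such that*
$$t_j=\eta\gamma^{-1}(v_j),\qquad v_{j+1}=T_j(v_j).$$
*The only exception is the first step under $P^s$, where $t_1=s$ and $v_2=-(1+O(\eta))s/\eta$ is continuous in $s$. If $a>1$, then*

*(i) $T_j(0)=0$ and $|T_j(v)|\ge c|v|^{1/a}$.*

*If $a=1$, there are $\theta\in(0,1)$ and $\varepsilon_0>0$ such that the iterates $v_{j+1}=T_j(v_j)$ have these properties:*

*(ii) If $v_i$ is uniform on an interval $I\subset J$, then $v_{i+k}$ has a density bounded by $C(1+\theta^k/|I|)$.*

*(iii) For any intervals $I_1,\dots,I_m$ of length at most $\varepsilon_0$, the set of $v_1\in J$ with $v_j\in I_j$ for all $j\le m$ has Lebesgue measure at most $C\theta^m$.*

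*Proof.* Suppose $g_j=g$ and $v_j=v\in J$. The maximizer solves $\beta_jg(t)=-\mu_j$, so $t_j=\eta\gamma^{-1}(v)$ and $e_j=\beta_j(1+\nu\eta^2\int_0^v\gamma^{-1})$. Then (4) reads

$$T_j(v)=\frac{\beta_j}{\beta_{j+1}}\{v-k_j(v)\gamma^{-1}(v)\},\qquad k_j=\frac{\ell_j}{\nu\beta_j}=1+O(\eta).\tag{5}$$

For AdaBoost we have used that $\ell_j/(\nu e_j)$ is an analytic function of $(e_j,\mu_j)$ equal to 1 at the origin, and that $\beta\le\eta$. The claim about the first step under $P^s$ follows directly from (4), and gives $|v_2|<1/2$.

Let $a>1$. On $J$ we have $|v|\le(1-\frac1{2a})^{1-1/a}|v|^{1/a}$ and $|v|^{1/a}-|v|\le1-1/a$. These inequalities give (i) and $T_j(J)\subset J$, using only that $k_j$ and $\beta_j/\beta_{j+1}$ are close to 1.

Let $a=1$. By (5), $T_j$ is continuous. On each side of $-1$ it is within $O(\eta)$, together with its first two derivatives, of the skew tent map

$$T(v)=\min\{-2v,\ (4v+14)/5\}.$$

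Since $T(J)=[-4.2,2]$, we have $T_j(J)\subset J$. Since $T([-4.4,-1])=[-0.72,2]$, a step with slope near $4/5$ is always followed by one with slope near $-2$. Therefore any composition $S$ of four consecutive maps has $|S'|\ge2.5$ and $|S''/S'|\le1$ away from its break points.

An interval of length at most $0.01$ contains at most one break point of $S$. To see this, consider the first time at which its image contains $-1$. Up to that time the composition is injective on the interval. The next three images of $-1$ are close to $2$, $-4$ and $-0.4$. So at the remaining times, at most three, the image has length at most $0.27$ and contains a point at distance at least $0.5$ from $-1$.

The rest is the argument of Lasota and Yorke (1973), in the "growth lemma" form familiar from billiards (Chernov and Markarian, 2006). Call a function a *piece* if it vanishes off a subinterval of $J$ of length at most $0.01$, on which it is positive with a 1-Lipschitz logarithm. If $q$ is a finite sum of pieces, let $N(q)$ be the infimum, over such representations, of the sum of their suprema. Then $q\le N(q)$, and restricting $q$ to an interval does not increase $N(q)$.

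Let $S_*q$ be the image density of $q$ under $S$. The image of a piece is a sum of at most two functions. Each is supported on an interval and has a 1-Lipschitz logarithm there, and its supremum is at most $1/2.5$ times that of the piece. Cut any support longer than $0.01$ into intervals with lengths in $[0.005,0.01]$. On each of these the supremum is at most $C$ times the integral. Hence

$$N(S_*q)\le0.8\,N(q)+C\int q.\tag{6}$$

Take $\theta=0.9^{1/4}$. The uniform density on $I$ has $N\le C/|I|$, and a single map $T_j$ multiplies the supremum of a density by at most 3. Iterating (6) proves (ii).

For (iii), let $q_0$ be the indicator of $I_1\cap J$. Obtain $q_k$ by applying the next four maps to $q_{k-1}$ and restricting to $I_{4k+1}$. Then $\int q_k\le\varepsilon_0N(q_k)$, so for small $\varepsilon_0$ (6) gives $N(q_{k+1})\le0.9N(q_k)$. The measure in question is at most $\int q_k$ with $k=\lfloor(m-1)/4\rfloor$. □

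**Lemma 2.2** *Let $m\le p$. In both families the first $m$ steps of the golden chain use $h_j=h_{j,t_j}$, with the coefficients $\lambda_j=\nu\beta(1+O(\eta))$ of the recursion. B1–B3 hold with $A=C$, $\lambda_*=c\beta$, $B=2m\beta$ and $\zeta=c/m^2$. Here $V\le C\log(2p')$ if the stumps are restricted to the first $p'$ coordinates, $m\le p'<\infty$.*

*Any two members of a family have density ratio in $[1/3,3]$. With $\rho$ computed under any member, their chains satisfy*

$$\rho(h_j',h_j'')\ge c|t_j'-t_j''|,\qquad\rho(F_m',F_m'')\ge c\beta|t_j'-t_j''|,\qquad j\le m.\tag{7}$$

*Proof.* Suppose that each step $i<j$ has used a stump on coordinate $i$. For the moment let $\mu_j$ denote $P(Y-F_{j-1})$ or $Q_jY$, according to the algorithm. Under the uniform law,

$$Eh_{k,t}=-t,\qquad E[g_k(X_k)h_{k,t}]=G_k(t),\qquad\operatorname{Cov}(h_{k,t},h_{k,u})=1-|t-u|-tu.$$

For AdaBoost the weight $e^{-YF_{j-1}}$ factorizes. So under $Q_j$ the coordinates are still independent given $Y$, and those with $k\ge j$ keep their conditional laws. In both models, then,

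$$e_P(F_{j-1},h_{k,t})=\beta_kG_k(t)-\mu_jt,\qquad k\ge j.\tag{8}$$

Adding $\lambda_jh_{j,t_j}$ changes $\mu_j$ as in (4). For $L_2$ boosting this is immediate. For AdaBoost it follows from

$$dQ_{j+1}=\frac{1-\tau_jYh_{j,t_j}}{1-\tau_je_j}\,dQ_j,\qquad Q_jh_{j,t_j}=\mu_je_j-t_j(1-\mu_j^2).$$

These identities hold for arbitrary splits and coefficients, with $e_j$ the edge of the stump added.

We check by induction that $h_{j,t_j}$ is the greedy choice. By Lemma 2.1, $t_i=O(\eta)$, $\mu_i=O(\eta\beta)$ and $e_i=\beta(1+O(\eta))$ for all $i$. There are four kinds of competitor.

*A coordinate $i<j$ that has already been split.* For $L_2$ boosting the edge of $h_{i,t}$ is
$$\beta_iG_i(t)-\lambda_i(1-|t-t_i|-tt_i)-\mu_jt.$$
For AdaBoost it is the same up to $O(\beta^2)$, because under $Q_j$ the density of $X_i$ given $Y=y$ is $\frac12[1+y\{\beta_ig_i-\lambda_i(h_i+t_i)\}]+O(\beta^2)$. In both cases the edge is $\beta\{G(t)-\nu(1-|t|)+O(\eta)\}$. Since $0\le G(t)-\nu(1-|t|)\le1-\nu/3$, both $h_{i,t}$ and $-h_{i,t}$ lose by at least $c\beta$.

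*A stump $-h_{k,t}$ with $k\ge j$.* By (8) its edge is at most $|\mu_j|$, so it too loses by $c\beta$.

*A stump $h_{k,t}$ with $k>j$.* We have $\beta_jG(t)-\mu_jt\le e_j$. At the first step under $P^s$ this uses $G_1(s)\ge1$. Hence the edge is at most
$$e_j-(1-\beta_k/\beta_j)(e_j-|\mu_j|)\le e_j-c\beta/j^2.$$

*A stump $h_{j,t}$.* By (3), or the corresponding bound for $g_1$, it loses by
$$\int_{t_j}^t(\beta_jg_j+\mu_j)\ge c\beta|t-t_j|^{a+1}.\tag{9}$$

This identifies the chain and proves B2. B1 follows as well, since stumps on $p'$ coordinates have at most $2p'(N+1)$ traces on $N$ points.

In both models the conditional density of $X_i$, given $Y$ and all other coordinates, lies in $[1/4,1]$. So a base classifier not of the form $h_{i,t}$ is at distance at least $c$ from $h_i$. For large $A$ such indices can be dropped from $S$ in B3. For the remaining $h_i'=h_{i,u_i}$, conditional independence bounds the probability in B3 by $\prod|u_i-t_i|\le\prod4\rho(h_i',h_i)$.

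The bound on density ratios and the first part of (7) are now clear. For the second part, let $t_j'<t_j''$ and fix all coordinates but $x_j$. Then $F_m'-F_m''$ is constant on $(-1,t_j')$ and on $(t_j',t_j'')$, and the two values differ by $2\lambda_j'$. One of them is therefore at least $\lambda_j'$ in absolute value. Both intervals have length at least $t_j''-t_j'$. □

## 3 Losing the chain

The first result shows that no estimator improves substantially on Theorem 1.1.

**Theorem 3.1** *Fix $a\ge1$, $\nu\in(0,1]$ and either algorithm. There are $c>0$ and $\kappa>1$ with the following property. For all $n\ge1$ and $m\le p$, and every $\beta$ allowed in Section 2, put*

$$\Delta=c\min\Big\{1,\ \kappa^{\sigma_m}(n\beta^2)^{-1/\{(2a+1)a^{m-1}\}}\Big\}.$$

*There are two members of a family $\{P^s\}$ such that every estimator $\tilde h$ has $\rho(\tilde h,h_m)\ge\Delta$ with probability at least $1/4$ under one of them. Likewise, every estimator $\tilde F$ has $\rho(\tilde F,F_m)\ge\beta\Delta$ with probability at least $1/4$ under one of them.*

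*Proof.* Two members of the family differ only through $g_1$, by at most $Cw^a$ on an interval of length $2w$. Their $\chi^2$ divergence is thus at most $C\beta^2w^{2a+1}$. Take $w=c\min\{1,(n\beta^2)^{-1/(2a+1)}\}$ with $c$ small. Then the laws of the sample are within $1/2$ in total variation.

If $a>1$, compare $s=0$, for which all $t_j$ vanish, with $s=w/3$. For the latter, Lemma 2.1 gives $|t_{j+1}|\ge c|t_j|^{1/a}$. Since $\sum_ja^{-j}<\infty$, we get $|t_m|\ge cw^{a^{1-m}}$ with $c$ independent of $m$. Here $\sigma_m$ is bounded, so any fixed $\kappa$ will do.

If $a=1$ and $m=1$, use the same pair. If $a=1$ and $m\ge2$, note that $v_2$ covers an interval of length at least $cw$ as $s$ varies. By Lemma 2.1(ii), the range of $v_m$ has measure at least $c\min(1,\theta^{-m}w)$. So two values of $s$ give splits $t_m$ this far apart, up to a constant. Take $\kappa=1/\theta$.

In each case (7) separates the two targets, and the metrics $\rho$ of the two distributions agree within a factor 3. For small $c$ in $\Delta$, the events that the estimator succeeds for the first target and for the second are disjoint. As in Le Cam's two-point method, the two failure probabilities then add up to at least $1/2$. □

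To compare the bounds, take $p=m$. By Lemma 2.2, the bound of Theorem 1.1 for these distributions is at most

$$C^{\sigma_m}\Big(\frac{\log n}{n\beta^2}\Big)^{1/\{(2a+1)a^{m-1}\}},$$

and it applies as soon as this is below $c/m^2$. It differs from $\Delta$ only by the logarithm and the values of the constants. On the other hand, $\Delta\ge c$ once $m\ge1+\log_a\log n$ if $a>1$, and once $m\ge C\log n$ if $a=1$. With $\beta=\eta/m$ the conditions of Corollary 1.2 on $V,\lambda_*,\zeta$ hold, so its horizons are sharp in the sense announced.

The difficulty belongs to the chain, not to its target. The minimizers of the two losses are $\mu+\sum\beta_jg_j$ and $\operatorname{artanh}\mu+\sum\operatorname{artanh}(\beta_jg_j)$. For the two distributions in the proof they differ by only $Cn^{-1/2}$ in $L_2$.

We turn to question (iii). In the family $\{P_\mu\}$ everything is known except the intercept, or the class prior. Let $\overline{\Pr}$ denote probability when $\mu$ is uniform on $M$ and the sample is drawn from $P_\mu$.

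**Theorem 3.2** *Let $a=1$, and consider $\{P_\mu\}$ for either algorithm. There is $\varepsilon>0$, depending only on $\nu$, such that for all $n$, all $m\le p$, all $u>0$ and all estimators $\tilde h_1,\dots,\tilde h_m,\tilde F$,*

$$\overline{\Pr}\Big(\max_{j\le m}\rho(\tilde h_j,h_j)\le\varepsilon\ \text{ or }\ \rho(\tilde F,F_m)\le\varepsilon\beta\Big)\le Cn\theta^m,\tag{10}$$

$$\overline{\Pr}\big(\rho(\tilde h_m,h_m)\le u\big)\le Cu(1+n\theta^m).\tag{11}$$

*Proof.* Parametrize by $v_1$, and divide $J$ into $n$ equal intervals $I$. Within each, the density ratio of one observation is at most $1+C/n$. So the law of the sample is bounded by $C$ times a fixed law depending only on $I$.

Fix the data. Consider all $\mu$ for which $\rho(\tilde h_j,h_j)\le u$. By (7), the comparability of the metrics and the triangle inequality, the corresponding $v_j$ lie in one interval of length $Cu$. Similarly, $\rho(\tilde F,F_m)\le u\beta$ confines each of $v_1,\dots,v_m$ to such an interval.

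For small $\varepsilon$, Lemma 2.1(iii) shows that the event in (10) holds on a set of $v_1$ of measure at most $C\theta^m$. By Lemma 2.1(ii), the event in (11) holds on a subset of $I$ of measure at most $C|I|u(1+n\theta^m)$. Apply Fubini's theorem on each $I$ and sum. □

By (11), after $C\log n$ steps no estimator locates the next split better than a blind guess does, up to a constant factor.

For AdaBoost we may take $p=\infty$, so that a single distribution carries an infinite chain. This lets us say when the sample algorithm itself leaves it.

**Theorem 3.3** *Consider AdaBoost under $P_\mu$, with $p=\infty$ and fixed $\beta\le\eta$. Run the sample algorithm with the stumps on the first $n$ coordinates. For a sufficiently small $\varepsilon=\varepsilon(a,\nu)>0$, let $L_n=\min\{j:\rho(\hat h_j,h_j)>\varepsilon\}$.*

*(i) Let $a=1$. There are $c=c(\nu,\beta)>0$ and $C=C(\nu)$ such that for Lebesgue almost every $\mu\in M$, almost surely for all large $n$,*
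$$c\log n\le L_n\le C\log n,\qquad\inf_{m\ge C\log n}\rho(\hat F_m,F_m)\ge\varepsilon\beta.$$

*(ii) Let $a>1$ and $\mu=0$. Then $L_n/\log_a\log n\to1$ in probability.*

*Proof.* The lower bounds on $L_n$ follow from Corollary 1.2 and Lemma 2.2. For the rest of (i), sum (10) over $m\ge C\log n$ and over $n$. The sum is finite for large $C$, and the Borel–Cantelli lemma and Fubini's theorem apply.

For (ii), let $m=\lceil\log_a\log n\rceil+2$. Work on the event (1) with $B=m$, which uses only the VC bound. Then $e^B=n^{o(1)}$ and $\omega=n^{-1+o(1)}$. On $\{L_n>m\}$ we have $\hat h_j=h_{j,\hat t_j}$ for all $j\le m$, since every other base classifier is at distance at least $c$ from $h_j$. Fix $\alpha$ with $1/(2a+1)<\alpha<a/(2a+1)$.

First we show that $\hat t_1$ is not too small. It maximizes $U(t)=P_n[Y(h_{1,t}-h_{1,0})]$. Since $EU(t)\le0$, (1) gives
$$\sup_{|t|\le n^{-\alpha}}U(t)\le n^{-(1+\alpha)/2+o(1)}.$$
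If $1/(2a+1)<\alpha'<\alpha$, then $U(n^{-\alpha'})$ has standard deviation of order $n^{-(1+\alpha')/2}$. Its mean is of the smaller order $n^{-\alpha'(a+1)}$. For $k$ distinct values of $\alpha'$ the correlations tend to zero. By Lindeberg's theorem the standardized variables converge to independent standard normals. With limiting probability at least $1-2^{-k}$, one of the $k$ values of $U$ exceeds the supremum above. As $k$ is arbitrary, we may assume $|\hat t_1|>n^{-\alpha}$.

Let $\tilde\mu_j$ be the mean of $Y$ under the probability measure proportional to $e^{-Y\hat F_{j-1}}P$. Put $\tilde v_j=-\tilde\mu_j/(\nu\eta\beta_j)$ and $\tilde t_j=\eta\gamma^{-1}(\tilde v_j)$. Suppose inductively that $\tilde v_j\in J$ and that $0\le\hat\lambda_i\le2\beta$ for $i<j$. Then (8) and (9) hold at $\hat F_{j-1}$, with $\tilde\mu_j$ and $\tilde t_j$ in place of $\mu_j$ and $t_j$. Since $\hat t_j$ maximizes the sample edge, (1) gives

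$$|\hat t_j-\tilde t_j|^{a+1}\le n^{o(1)}\Big(\sqrt{|\hat t_j-\tilde t_j|/n}+1/n\Big),\qquad\text{so}\qquad|\hat t_j-\tilde t_j|\le n^{-1/(2a+1)+o(1)}.$$

By (1), the sample edge of $\hat h_j$ is within $o(1)$ of its population edge, which is $\beta(1+O(\eta))$. Hence $\hat\lambda_j=\nu\beta(1+O(\eta))$. The update (4), which holds for arbitrary splits and coefficients, becomes
$$\tilde\mu_{j+1}=\tilde\mu_j+\nu\beta(1+O(\eta))\hat t_j.$$
All these estimates are uniform in $j\le m$.

Since $\tilde v_1=0$, we get $cn^{-\alpha}\le|\tilde v_2|=o(1)$. As long as $|\tilde v_j|\ge cn^{-\alpha}$, we have $\hat t_j=(1+o(1))\tilde t_j$, because $\alpha/a<1/(2a+1)$. So $\tilde v_j$ obeys (5) with some $k_j=1+O(\eta)$. As in Lemma 2.1(i), $\tilde v_{j+1}\in J$ and $|\tilde v_{j+1}|\ge c|\tilde v_j|^{1/a}$. This continues the induction and yields
$$|\tilde v_m|\ge c\,n^{-\alpha a^{2-m}}\ge c\,e^{-\alpha}.$$
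Thus $|\hat t_m|\ge c$, whereas $t_m=0$. For small $\varepsilon$ this contradicts $L_n>m$. □

This limits the rates that can be read off the golden chain. In the setting of Theorem 3.3, each population step multiplies the exponential loss by at most $1-c\beta^2$, so the error of $\operatorname{sgn}F_m$ tends to zero. But $F_m$ uses only $m$ coordinates, whose two class-conditional laws have Hellinger affinity at least $e^{-C\beta^2m}$. Its error is therefore at least $ce^{-C\beta^2m}$. At the last link that the sample follows, the chain's error is still at least $cn^{-C\beta^2}$ in case (i), and $c(\log n)^{-C\beta^2}$ in case (ii). Here $\beta$ can be as small as we please.

None of this says that boosting classifies badly after it leaves the chain. Our examples also rely on $\pm1$-valued stumps, through which consecutive links interact. We have not treated stumps with two free leaf values, or a number of covariates that stays bounded as $m$ grows. For $a=1$ the constant in front of $\log n$ is left open.
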